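# Pixels Versus Annotators: Minimax Rates for Discretely Observed Functional Data with Crowdsourced Labels

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the estimation of class probabilities from $n$ bounded images, each recorded at $N$ random locations and labeled by $R$ annotators who are independent given the image. The class probabilities are bounded away from zero and are $\beta$-Hölder functions, $\beta>1$, of $J\ge2$ projection scores whose distribution is arbitrary. The average confusion matrix is known and well conditioned, and the risk is evaluated at a fully observed image. With $\nu=n\min(R,N)$, we prove that the minimax truncated Kullback–Leibler risk has order

$$\nu^{-\frac{2\beta}{2\beta+J}}+(\nu N)^{-1/2}+\Big[N\min\big\{N,\log(e+\nu N^{-\beta-J/2})\big\}\Big]^{-\beta}+n^{-\min(1,2\beta/J)},$$

uniformly in $n$, $N$ and $R$. The only gap is a factor $\log^2 n$ in the last term when $\beta=J/2$. Until the last term is reached, a further annotator is therefore worth as much as $n$ further images while $R\le N$, and does not improve the rate afterwards. For bounded $R$, the critical sampling frequency is $n^{\max(2,\,2\beta-J)/(2\beta+J)}$, which is not monotone in the smoothness.

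*Key words and phrases:* Functional data analysis, Measurement error, Minimax lower bound, Noisy annotations, Phase transition.

## 1. Introduction

A labeled imaging study has three budgets: the number $n$ of subjects, the number $N$ of locations at which each image is recorded, and the number $R$ of readers per image. To plan such a study, one needs to know which budget limits the accuracy and whether one can compensate for another.

Wang, Yi and Cao (2025), henceforth WYC, brought the three into one model. Their `afDNN` classifier computes empirical projection scores and fits a neural network to the crowdsourced labels. Their Theorem 2 bounds its Kullback–Leibler (KL) risk by $n^{-\theta}\log^3n$ above a critical sampling frequency and by $N^{-\theta'}$ below it, plus a term in the traces of the confusion matrices (CMs). No lower bound is given, and the bound does not improve when annotators of the same quality are added.

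In this paper, we determine how far such a bound can be improved for Hölder functions of finitely many scores.

### 1.1. Related work

Sampling phase transitions are known for mean functions (Cai and Yuan, 2011), Gaussian functional classification (Wang et al., 2024) and functional linear regression (Yan and Yao, 2026). For nonparametric class probabilities, the closest results are the upper bounds of Wang and Cao (2024) and WYC. A recent preprint (arXiv:2612.09337) studies a dense–sparse transition for transformer classifiers. In distribution regression, Szabó et al. (2016) and Bachoc et al. (2023) give sufficient second-stage sample sizes for kernel methods. Work on multiple annotators, such as Tanno et al. (2019), Cheng et al. (2022) and Ibrahim et al. (2023), treats the covariate as exactly observed.

Our problem is also an errors-in-variables regression (Fan and Truong, 1993), with an unknown error law that depends on the image. We borrow the principle of correcting a loss to make it unbiased (Stefanski, 1989; Nakamura, 1990), and the use of independent noisy copies to estimate polynomials (Cesa-Bianchi et al., 2011). For binomial mixing distributions, Tian et al. (2017) and Vinayak et al. (2019) found the resolutions $1/N$ and $(N\log n)^{-1/2}$. The third term of our rate is their regression counterpart. Moment matching and the cost $\exp(D^2/N)$ of a polynomial of degree $D$ already appear in that work.

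### 1.2. Contributions

First, we prove a lower bound that is uniform in $(n,N,R)$. It holds for known CMs, for fixed grids as well as random locations, and for noise-free pixels. Second, we attain it under random locations, without any condition on the distribution of the scores. The bounds match up to constants when $\beta>1$, $\beta\ne J/2$, and either $J\ge2$ or $R\le N$. To our knowledge, this is the first sharp account of the trade-off between resolution and annotation. Third, we deduce the critical sampling frequency, which is polynomially smaller than earlier sufficient frequencies even for one perfect annotator.

Section 2 gives the model and Section 3 the estimator. Section 4 states the results, and Section 5 discusses their limits. All proofs are in the Supplementary Material that follows the references.

## 2. Notation and framework

Let $\psi=(\psi_1,\dots,\psi_J)^\top$ be known orthonormal functions on $[0,1]^d$ with $|\psi_j|\le B$, such as Fourier functions. An image $X$ has scores $\xi=\int X\psi$ and an unobserved label $Y\in[K]$. The $n$ subjects are i.i.d. Fix $M\ge1$ and $0<\epsilon\le1/(2K)$. Let $\Sigma_\epsilon$ be the set of probability vectors with all entries at least $\epsilon$.

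**Assumption 1.** *We have $|X|\le1$, so that $\xi\in[-1,1]^J$. Moreover, $\mathbb P(Y=k\mid X)=f_k(\xi)$, where $f=(f_1,\dots,f_K)^\top$ takes values in $\Sigma_\epsilon$ and each $f_k$ belongs to the Hölder ball $\mathcal C^\beta([-2,2]^J,M)$ with $\beta>1$.*

**Assumption 2.** *Given $X_i$, the recorded pairs $(s_{im},O_{im})$, $m\in[N]$, are i.i.d., with $s_{im}$ uniform on $[0,1]^d$, $|O_{im}|\le1$ and $\mathbb E(O_{im}\mid X_i,s_{im})=X_i(s_{im})$.*

**Assumption 3.** *Given $X_i$, the labels $\widetilde Y_i^{(r)}$, $r\in[R]$, are independent of each other and of the recorded pairs. The label $\widetilde Y_i^{(r)}$ has distribution $A^{(r)}f(\xi_i)$, where $A^{(r)}$ is a column-stochastic CM.*

Assumption 1 corresponds to the function class of WYC with a single composition layer and no truncation error. Assumption 2 includes noise-free recording, $O_{im}=X_i(s_{im})$. Assumption 3 is the factorization of the label likelihood in Section 2 of WYC. We write $\bar A=R^{-1}\sum_rA^{(r)}$.

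We use the truncated KL risk of WYC. For $C_0\ge2$ and the exact scores $\xi$ of a new image,

$$\mathcal R(\widehat f)=\mathbb E\sum_{k=1}^Kf_k(\xi)\Big\{C_0\wedge\log\frac{f_k(\xi)}{\widehat f_k(\xi)}\Big\}.$$

For given CMs, let $\mathcal M(n,N,R)=\inf_{\widehat f}\sup\mathcal R(\widehat f)$. The supremum is over all $f$, image laws and pixel noise allowed above. Put

$$S=R\wedge N,\qquad \nu=nS,\qquad\theta=\frac{2\beta}{2\beta+J},\qquad\kappa=\nu N^{-\beta-J/2},\qquad L=N\wedge\log(e+\kappa),$$

and

$$\rho_1(\nu,N)=\nu^{-\theta}+(\nu N)^{-1/2}+(NL)^{-\beta},\qquad\rho_0(n)=n^{-\min(1,2\beta/J)}.$$

Constants, including those in $\lesssim$ and $\asymp$, may depend on $\beta,J,K,B,M,\epsilon$ and on the bound $C_A$ in Theorem 2. They never depend on $n$, $N$ or $R$.

## 3. Estimation of the class probabilities

### 3.1. An unbiased loss

Given $X_i$, the vectors $Z_{im}=O_{im}\psi(s_{im})$ are i.i.d. with mean $\xi_i$. Their average $\bar Z_i$ is the empirical score used by `afDNN`. We use products of them as well. Define a linear functional $U_i$ on polynomials of degree at most $N$ by $U_i[1]=1$ and

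$$U_i[x_{j_1}\cdots x_{j_k}]=\frac{(N-k)!}{N!}\sum_{m_1,\dots,m_k\text{ distinct}}Z_{im_1,j_1}\cdots Z_{im_k,j_k}.\tag{3.1}$$

Then $\mathbb E(U_i[p]\mid X_i)=p(\xi_i)$. Let $W_i$ be $\bar A^{-1}$ times the vector of vote proportions for image $i$, so that $\mathbb E(W_i\mid X_i)=f(\xi_i)$. For a polynomial $g$ of degree at most $N/2$, the quantity

$$\mathcal L_k(g)=\frac1n\sum_{i=1}^nU_i\big[(g-W_{ik})^2\big]\tag{3.2}$$

is unbiased for the squared loss at the unobserved scores.

### 3.2. The estimator

Let $\mathcal P_u$ be the polynomials of total degree at most $u$, and let $\|\cdot\|$ be the supremum norm on $[-2,2]^J$. For $D$ a power of two, define

$$\mathcal G_D=\Big\{\sum_{l=0}^{\log_2D}p_l:\ p_l\in\mathcal P_{2^l},\ \|p_l\|\le C_12^{-l\beta}\Big\}.$$

Jackson's theorem states that $\inf_{p\in\mathcal P_u}\|f_k-p\|\lesssim u^{-\beta}$ (Timan, 1963). By taking differences of successive approximants, we can fix $C_1$ so that $\mathcal G_D$ always contains some $g^*$ with $\|g^*-f_k\|\lesssim D^{-\beta}$.

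Let $\rho=\rho_1(\nu,N)+\rho_0(n)$, with $\rho_0(n)$ multiplied by $\log^2(en)$ if $\beta=J/2$. Let $c_0\le1/2$ be a small constant, specified in Section S3.

**Algorithm 1.**

1. Take the largest power of two $D\ge1$ with $D\le c_0\rho^{-1/(2\beta)}$. If there is none, output the uniform vector.
2. For each $k\in[K]$, let $\widehat g_k$ minimize (3.2) over $\mathcal G_D$.
3. Output the Euclidean projection $\widehat f(x)$ of $(\widehat g_1(x),\dots,\widehat g_K(x))$ onto $\Sigma_\epsilon$.

## 4. Theoretical properties

### 4.1. The minimax rate

**Theorem 1.** *Under Assumptions 1–3, suppose that $J\ge2$ or $R\le N$. For any CMs, even if they are known,*

$$\mathcal M(n,N,R)\gtrsim\rho_1(\nu,N)+\rho_0(n).$$

*The bound remains true if the locations follow any design chosen independently of the subjects, such as a fixed grid. It also remains true if the pixels are required to be noise-free.*

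**Theorem 2.** *Under Assumptions 1–3, suppose that $\bar A$ is known and $\|\bar A^{-1}\|_{\rm op}\le C_A$. For all $J,n,N,R\ge1$, Algorithm 1 satisfies*

$$\sup\mathcal R(\widehat f)\lesssim\rho_1(\nu,N)+\rho_0(n),$$

*where $\rho_0(n)$ is multiplied by $\log^2(en)$ if $\beta=J/2$.*

**Remark 1.** The term $\nu^{-\theta}$ is the usual rate for $\nu$ labels. The term $(\nu N)^{-1/2}$ comes from populations whose scores vary by less than the sampling error, so that even a slope is hard to learn. The term $(NL)^{-\beta}$ is a limit of resolution. Finally, $\rho_0(n)$ is the cost of the parts of the score space that the sample misses.

**Remark 2.** The threshold $R=N$ has a simple explanation. A perturbation of $f$ of size $a$ leaves information of order $Ra^2$ in the labels of an image. It can be hidden from all annotators by moving the scores a distance of order $a$ along the gradient of $f$. Only the pixels can then reveal it, and they carry information of order $Na^2$.

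### 4.2. The critical sampling frequency

**Corollary 1.** *Assume the conditions of both theorems and $\beta\ne J/2$.*

*(a) With a perfect annotator on the right-hand side,*

$$\mathcal M(n,N,R)\asymp\mathcal M\big(n(R\wedge N),N,1\big)+\rho_0(n).$$

*(b) Suppose that $R\le n^{\min\{J/(2\beta),\,2\beta/J\}}$. Then $\mathcal M(n,N,R)$ has the dense-sampling order $(nR)^{-\theta}$ if and only if*

$$N\gtrsim N^*=\max\Big\{R,\ (nR)^{\frac2{2\beta+J}},\ (nR)^{\frac{2\beta-J}{2\beta+J}}\Big\}.$$

**Remark 3.** For bounded $R$, the exponent of $n$ in $N^*$ decreases in $\beta$ until $\beta=1+J/2$, where it equals $1/(J+1)$. It then increases towards one.

For comparison, Theorem 3.2 of Wang and Cao (2024) is the clean-label form of the bound of WYC. It has $\theta'=\tau(\beta\wedge1)$ when the scores are estimated with error $N^{-\tau}$. Here $\tau=1/2$, so that bound reaches $n^{-\theta}$ at $N\approx n^{2\theta}$. For $\beta=J=2$, this is $n^{4/3}$, whereas $N^*\asymp n^{1/3}$.

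**Remark 4.** Regression on empirical scores has a bias that more subjects or annotators do not remove. Take $J=1$, $\psi_1\equiv1$ and a nonconstant affine $f$. Let $X$ be constant, equal to the mean of $N$ independent uniform variables on $[-1/2,1/2]$, and let the pixel noise be independent with the same uniform law. By symmetry, $\mathbb E(\xi\mid\bar Z)=\bar Z/2$. The class probability given $\bar Z=x$ is therefore $f(x/2)$, whose risk has order $1/N$. In contrast, the bound in Theorem 2 tends to order $N^{-2\beta}$ as $n\to\infty$.

### 4.3. Unknown confusion matrices

WYC print their trace term as $R^{-1}\sum_r\operatorname{tr}(A^{(r)}-I_K)$. Following their discussion, we read it with the opposite sign. An elementary argument adds this quantity to our rate, where it appears squared.

**Corollary 2.** *Under Assumptions 1–3, let $\beta\ne J/2$, and let $J\ge2$ or $R\le N$. Suppose that the CMs are known only to satisfy $R^{-1}\sum_r\operatorname{tr}(I_K-A^{(r)})\le\delta$, where $\delta\le1/2$. The minimax risk, with the supremum also taken over these CMs, has order*

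$$\rho_1(\nu,N)+\rho_0(n)+\delta^2.$$

## 5. Discussion

The gain from several annotators depends on their independence given the image. If they all corrupt one shared draw of $Y$, their labels are a randomization of a single clean label. Both theorems then hold with $\nu=n$: the lower bound by data processing, and the upper bound because $W_i$ is still unbiased and bounded.

Our upper bound uses random locations, a known smoothness and a fully observed test image. It does not cover general composition classes or growing $J$. The quadratic objective (3.2) need not be convex, and we make no claim about computation. Within our model, two questions remain open: the logarithmic gap at $\beta=J/2$, and the exact rate when $J=1$ and $R>N$.

# Supplementary Material

## S1. Proof of Theorem 1

Write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$, and recall that $H^2\le\int(p-q)^2/(p+q)\le2H^2$. Since $C_0\wedge\log t\ge2(1-t^{-1/2})$, the truncated KL loss is at least $H^2(f,\widehat f)\ge|f-\widehat f|^2/4$. It suffices to bound the squared error of $\widehat f_1$ from below. We condition on the locations throughout.

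### S1.1. Pixel likelihoods

Let $\mathcal B=[-1/(2JB),1/(2JB)]^J$. For $x\in\mathcal B$, take the image $X=x^\top\psi$, which has scores $x$ and satisfies $|X|\le1/2$. Let the $O_m$ be independent signs with means $X(s_m)$. Their likelihood

$$p_x(o)=\prod_{m=1}^N\frac{1+o_mx^\top\psi(s_m)}2$$

is a polynomial in $x$ of degree at most $N$.

**Lemma S1.** *Let $z\in\mathcal B$ and $F(u)=p_{z+u}/p_z$. If $|\alpha|=k\ge1$ and $|u|\le3\sqrt{k/N}$, then $\|\partial^\alpha F(u)\|^2_{L^2(p_z)}\le(CkN)^k$.*

*Proof.* We have $F(u)=\prod_m(1+u^\top t_m)$, where $t_m=o_m\psi(s_m)/\{1+o_mz^\top\psi(s_m)\}$. Under $p_z$, the $t_m$ are independent, centered and bounded. Hence, for complex $u$,

$$\|F(u)\|_{L^2(p_z)}^2=\prod_m\big(1+\mathbb E|u^\top t_m|^2\big)\le e^{CN|u|^2}.$$

Cauchy's formula on a polydisc of radius $\sqrt{k/N}$ bounds the norm of the derivative by $k!(N/k)^{k/2}e^{Ck}$. ∎

### S1.2. One cluster

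Let $e_1,e_2$ be coordinate vectors. Fix $z$, an integer $k\ge0$, and $0<a\le h\le1$ with $kNh^2\le1$. Suppose that the points $z+jhe_1+te_2$, with $j=0,\dots,k$ and $|t|\le2a$, lie in $\mathcal B$. Let $\varphi$ be a function equal to $a(-1)^j$ at these points. If $J=1$, omit $e_2$.

We take $f_1=1/K+c_1G$, $f_2=1/K-c_1G$ and all other coordinates equal to $1/K$, with $c_1$ a small constant. Draw $j\sim{\rm Bin}(k,1/2)$, with probabilities $w_j$, and an independent uniform sign $v$. For $\omega=\pm1$, define the scores and the function $G$ on the cluster as follows.

- If $R\le N$, let $\xi=z+jhe_1$ and $G=\omega\varphi$.
- If $R>N$, let $\xi=z+jhe_1+a\{v-\omega(-1)^j\}e_2$ and $G(x)=x_2+\omega\varphi(x)$.

In both cases, each point $z+jhe_1$ has mass at least $w_j/2$ under both signs. The two values of $G$ at such a point differ by $2a$.

**Lemma S2.** *The laws of one subject's data under $\omega=\pm1$ satisfy*

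$$H^2\lesssim Sa^2(CkNh^2)^k,$$

*where $0^0=1$. If $k=N+1$, then $H=0$.*

*Proof.* First let $R\le N$. Let $\lambda_\pm$ be the laws of the $R$ labels when $G=\pm a$. Data processing and subadditivity give $H^2(\lambda_+,\lambda_-)\lesssim Ra^2$. The difference of the two data laws is

$$\Big\{\sum_jw_j(-1)^jp_{z+jhe_1}\Big\}\otimes(\lambda_+-\lambda_-),$$

and their sum is at least $2^{-k}p_z\otimes(\lambda_++\lambda_-)$. The expression in braces is $\pm2^{-k}$ times a $k$th finite difference with step $h$. Such a difference equals $h^k$ times an average of $k$th derivatives along the cluster, whose length is $kh\le\sqrt{k/N}$. Lemma S1 gives the bound. For $k=0$, the expression in braces is simply $p_z$.

Now let $R>N$. We may assume $Na^2\le1$. This is automatic for $k\ge1$, and for $k=0$ the claim is trivial otherwise. We have $G(\xi)=z_2+av$ for both signs and every $j$. Reveal $v$, which can only increase $H$. The labels are then independent of the pixels, and their law does not depend on $\omega$. The two pixel laws differ by

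$$\sum_jw_j(-1)^j\big\{p_{z+jhe_1+a(v-1)e_2}-p_{z+jhe_1+a(v+1)e_2}\big\}.$$

Their sum is at least $2^{-k}p_z$, as the term $j=0$, $\omega=v$ shows. The display is a mixed finite difference of order $k+1$. Lemma S1 therefore gives

$$H^2\lesssim a^2h^{2k}\{C(k+1)N\}^{k+1}\lesssim Na^2(C'kNh^2)^k.$$

In both cases, differences of order $N+1$ annihilate $p_x$. ∎

### S1.3. Combining clusters

Take $m$ clusters, each of mass $\mu\le1/m$, with functions $\varphi_t$ of disjoint supports and signs $\omega_t$. Put any remaining mass at a fixed point of $\mathcal B$ outside these supports. Let $G=\sum_t\omega_t\varphi_t$, with $x_2$ added if $R>N$.

Changing one sign changes the sample law by at most $n\mu H^2$ in squared Hellinger distance. If $n\mu H^2\le1$, the two sample laws have overlap $\int p\wedge q\ge1/8$. For any estimate, the sum of its two squared losses on the shared points of that cluster is $\gtrsim\mu a^2$. Averaging over the signs and summing over clusters, as in Assouad's lemma, gives

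$$n\mu H^2\le1\quad\Longrightarrow\quad\mathcal M\gtrsim m\mu a^2.\tag{S.1}$$

Our default choice is $a=h^\beta$, $\mu=1/m$ and

$$\varphi(x)=h^\beta\cos\{\pi(x_1-z_1)/h\}\,\chi(x).$$

Here $\chi$ is a smooth cutoff equal to one on $z+[0,kh]\times[-2h,2h]^{J-1}$ and supported within distance $h$ of this box. Its derivatives of order $i$ are $O(h^{-i})$. Signed sums of such functions with disjoint supports have bounded $\beta$-Hölder norm, so Assumption 1 holds for small $c_1$. When $(k+1)h$ is below a small constant, $\mathcal B$ holds $m\asymp\{(k+1)h^J\}^{-1}$ clusters.

We apply (S.1) five times, with $c$ a small constant.

1. Take $k=0$ and $h=c\nu^{-1/(2\beta+J)}$. Then $n\mu H^2\lesssim\nu h^{2\beta+J}$ is small, and $\mathcal M\gtrsim\nu^{-\theta}$.

2. If $N>\nu$, then $(\nu N)^{-1/2}\le\nu^{-\theta}$. Otherwise take $m=\mu=k=1$, $z=0$, $a=h=c(\nu N)^{-1/4}$, and the affine function $\varphi(x)=h-2x_1$. Then $Nh^2\le1$, and $nH^2\lesssim\nu Nh^4=c^4$. Hence $\mathcal M\gtrsim(\nu N)^{-1/2}$.

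3. If $\kappa\le1$, then $(NL)^{-\beta}\le N^{-\beta}\le\nu^{-\theta}$. Otherwise take $k=(N+1)\wedge\lceil C'\log(e+\kappa)\rceil$ and $h^2=c/(kN)$. The clusters fit because $kh\le\sqrt{2c}$. If $k=N+1$, then $H=0$. If not,
$$n\mu H^2\lesssim\nu kh^{2\beta+J}e^{-k}\lesssim\kappa e^{-k},$$
which is small for large $C'$. Since $k\lesssim L$, we obtain $\mathcal M\gtrsim(NL)^{-\beta}$.

4. Take $k=0$ and $h=cn^{-1/J}$, so that $m\ge2n$. Since $H^2\le2$, we obtain $\mathcal M\gtrsim n^{-2\beta/J}$.

5. Take $k=0$, $h=c$, $m=1$ and $\mu=1/(2n)$. This gives $\mathcal M\gtrsim1/n$.

### S1.4. Noise-free pixels

Partition $[0,1]^d$ into $\ell^d$ equal cubes, and let $\bar\psi$ be the cellwise average of $\psi$. Replace the image attached to $x$ by a random image that equals an independent sign on each cell, with mean $x^\top\bar\psi$. Its noise-free pixels consist of at most $N$ independent signs, possibly repeated. Their likelihood has the form in Section S1.1, with $\bar\psi$ in place of $\psi$.

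The scores of this image have mean $(\int\bar\psi\bar\psi^\top)x$ and variance $O(\ell^{-d})$. They therefore tend to $x$ in probability as $\ell\to\infty$. For fixed $n,N,R$, generating labels from the actual scores instead of from $x$ changes the sample law by $o(1)$ in total variation.

Neighboring hypotheses still share the images generated from the points $z+jhe_1$. On those images, the two values of $G$ differ by $2a+o_P(1)$. Letting $\ell\to\infty$ gives (S.1) again, which completes the proof. ∎

## S2. Lemmas for the upper bound

Put $\sigma=N^{-1/2}$. Let $P$ be the law of $\xi$ and $P_n$ the average over subjects, with $L^2$ norms $\|\cdot\|_P$ and $\|\cdot\|_n$. We use two standard facts.

First, for $p\in\mathcal P_u$ and $x\in[-1,1]^J$,

$$|\partial^\alpha p(x)|\le(Cu)^{|\alpha|}\|p\|.\tag{S.2}$$

In one variable, the Bernstein–Walsh inequality gives $|p(z)|\le e^{Cu|\operatorname{Im}z|}\|p\|$ within distance $1/2$ of $[-1,1]$. Cauchy's formula with radius $k/(2u)$ then bounds the $k$th derivative for $k\le u$. Apply this in each coordinate.

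Second, let $\mathsf B$ be a random bilinear form on two seminormed spaces of dimension at most $m$. If $\mathsf B(x,y)$ is sub-Gaussian with parameter $s\|x\|\|y\|$, then

$$\mathbb E\sup_{\|x\|,\|y\|\le1}\mathsf B(x,y)^2\lesssim s^2m.\tag{S.3}$$

Indeed, the supremum of $|\mathsf B|$ is at most twice its maximum over two $1/4$-nets of size at most $9^m$. By symmetrization, i.i.d. centered linear or bilinear forms $\mathsf B_i$ with norms at most $\Gamma_i$ satisfy

$$\mathbb E\|P_n\mathsf B\|\lesssim(m\,\mathbb E\Gamma_1^2/n)^{1/2}.\tag{S.4}$$

### S2.1. The error of the unbiased functional

Drop the subject index and put $V_\alpha=U[(x-\xi)^\alpha]$. Expanding the product shows that $V_\alpha$ is given by (3.1) with $Z_m-\xi$ in place of $Z_m$. Define

$$T(p)=U[p]-p(\xi),\qquad Q(p,\tilde p)=U\big[\{p-p(\xi)\}\{\tilde p-\tilde p(\xi)\}\big].$$

Let $T'$ and $Q'$ be what remains after the leading terms are removed:

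$$T'(p)=T(p)-\nabla p(\xi)^\top(\bar Z-\xi),\qquad Q'(p,\tilde p)=Q(p,\tilde p)-\sum_{j,j'}V_{e_j+e_{j'}}\,\partial_jp(\xi)\,\partial_{j'}\tilde p(\xi).$$

All four are centered given $X$.

**Lemma S3.** *For $1\le u\le N/2$, there is a variable $\Lambda_u\ge1$, depending only on $X$ and the recorded pairs, such that*

$$\{\mathbb E(\Lambda_u^q\mid X)\}^{1/q}\le C_qe^{C_qu^2/N}\qquad(q\ge2).$$

*For $\tilde u\le u$, and all $p\in\mathcal P_u$ and $\tilde p\in\mathcal P_{\tilde u}$ of norm at most one,*

$$|T(p)|\le\Lambda_uu\sigma,\quad|T'(p)|\le\Lambda_u(u\sigma)^2,\quad|Q(p,\tilde p)|\le\Lambda_uu\tilde u\sigma^2,\quad|Q'(p,\tilde p)|\le\Lambda_uu^2\tilde u\sigma^3.$$

*Proof.* Condition on $X$. For each $k$-subset $I\subset[N]$, let $F_I$ be a bounded function of $(Z_m)_{m\in I}$ that is centered in each argument. Then

$$\Big\|\sum_IF_I\Big\|_q^2\le C_q^k\sum_I\|F_I\|_\infty^2.$$

To see this, group the terms by $m=\max I$. The groups $d_m$ are martingale differences, so Burkholder's inequality gives $\|\sum d_m\|_q^2\le C_q\sum\|d_m\|_q^2$. Given $Z_m$, the group $d_m$ is a sum of the same type of order $k-1$, and induction applies.

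For $|\alpha|=k$, the variable $V_\alpha$ is such a sum, with $\|F_I\|_\infty\le(2B)^k/\binom Nk$. Since $\binom Nk\ge(N/e)^k/k!$, we obtain $\|V_\alpha\|_q\le(C_q\sigma)^k\sqrt{k!}$. Define

$$\Lambda_u=1+\sum_{k=1}^N\{C_2(1+u\sigma)/\sigma\}^k\sum_{|\alpha|=k}|V_\alpha|/\alpha!.$$

The moment bound follows from $\sum_{|\alpha|=k}1/\alpha!=J^k/k!$ and $\sum_kx^k/\sqrt{k!}\le\sqrt2e^{x^2}$.

Taylor's formula gives $U[p]=\sum_\alpha\partial^\alpha p(\xi)V_\alpha/\alpha!$. The expansions of $T,T',Q,Q'$ start at orders $k=1,2,2,3$, respectively. By (S.2) and Leibniz's rule, the derivatives of order $k$ are at most $(Cu)^k$ for $T,T'$ and $(2C)^ku^{k-1}\tilde u$ for $Q,Q'$. Taking $C_2=2C$ gives the four bounds. ∎

### S2.2. Comparison of norms

The next argument follows Rudelson (1999) and van de Geer (2014).

**Lemma S4.** *With $\tau=n^{-1/2}\sum_{l=0}^{\log_2D}2^{l(J/2-\beta)}$,*

$$\mathbb E\sup_{\phi\in2\mathcal G_D}\big(\|\phi\|_P^2-3\|\phi\|_n^2\big)\lesssim\tau^2.$$

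*Proof.* To cover $2\mathcal G_D$ in supremum norm at accuracy $C2^{-m\beta}$, drop the levels above $m$ and cover level $l\le m$ at accuracy $2^{l-m}2^{-m\beta}$. The entropy is $\lesssim\sum_{l\le m}2^{lJ}(m-l+1)\lesssim2^{mJ}$. At accuracy $tD^{-\beta}$ with $t<1$, the same construction gives entropy $\lesssim D^J\log(2/t)$. The entropy integral is therefore $\lesssim\sqrt n\,\tau$.

Let $\omega_i$ be independent uniform signs. By symmetrization, the expectation in the lemma is at most $2\,\mathbb E\sup_\phi(2P_n\omega\phi^2-\|\phi\|_n^2)$. Condition on the scores and put $\Theta(t)=\sup_{\|\phi\|_n\le t}|P_n\omega\phi^2|$. This index set contains zero, and on it $\|\phi^2-\tilde\phi^2\|_n\le2t\|\phi-\tilde\phi\|$. Dudley's inequality gives $\|\Theta(t)\|_4\lesssim t\tau$.

The supremum to be bounded is at most

$$2\Theta(\tau)+\sum_{j\ge1}\{2\Theta(2^j\tau)-4^{j-1}\tau^2\}_+.$$

Since $(x-y)_+\le x^4/y^3$, its expectation is $\lesssim\tau^2\sum_{j\ge0}4^{-j}$. ∎

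### S2.3. The boundary smoothness

At $\beta=1+J/2$, summing over levels would lose a logarithm. We avoid this with a stopping-time argument of the Carleson packing type.

**Lemma S5.** *Let $\beta=1+J/2$. Let $(\xi_i,\eta_i)$ be i.i.d., with $\mathbb E(\eta\mid\xi)=0$ and $\mathbb E(\eta^2\mid\xi)\le v^2$. Let $\Psi(y)$ be either $y_j$ or $y_jy_{j'}$. There is a variable $\Xi$ with $\mathbb E\Xi^2\lesssim v^2/n$ such that*

$$|P_n\eta\,\Psi(\nabla\phi)|\le\Xi\,(1+D^\beta\|\phi\|_P)\qquad\text{for all }\phi\in2\mathcal G_D.$$

*Proof.* Write $\phi=\sum_lp_l$ and $q=\lceil\beta\rceil$. For a cube $I\subset[-1,1]^J$ of side $h=h_I$, let $\pi_I$ be the Taylor polynomial of degree $q$ of $\sum_{2^lh\le1}p_l$ at the center $c_I$. By (S.2), on $I$,

$$|\phi-\pi_I|+h|\nabla\phi-\nabla\pi_I|\lesssim\sum_{2^l\le D}2^{-l\beta}\min\{(2^lh)^{q+1},2^lh\}\lesssim h\,w(h),\tag{S.5}$$

where $w(h)=h^{J/2}\min(1,Dh)$. In particular, $\nabla\phi$ and $\nabla\pi_I$ are bounded on $I$.

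By Markov's polynomial inequality, there is an integer $b\ge2$ with the following property. When a cube is split into $b^J$ equal children, any polynomial of degree at most $q$ has modulus at least half its maximum throughout some child. Subdivide $[-1,1]^J$ repeatedly in this way, and discard cubes of zero mass.

Call $I$ *regular* if $h_I\ge1/D$ and every child has mass at least $P(I)/(2b^J)$. For such a cube, Markov's inequality and (S.5) give

$$\sup_I|\nabla\pi_I|\lesssim h_I^{-1}P(I)^{-1/2}\|\phi1_I\|_P+w(h_I).\tag{S.6}$$

Let $|I|$ denote volume. By Cauchy–Schwarz, the sum of $\sqrt{|I'|P(I')}$ over the children $I'$ of $I$ is at most $\sqrt{|I|P(I)}$. It is smaller by a fixed factor $1-c$ if some child has mass below $P(I)/(2b^J)$. Telescoping over generations shows that $\sum\sqrt{|I|P(I)}\lesssim1$, where the sum is over irregular cubes with $h_I\ge1/D$. For smaller cubes, the factor $Dh$ in $w(h)$ is summable over generations. Thus

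$$\sum_{I\text{ irregular}}w(h_I)\sqrt{P(I)}\lesssim1.\tag{S.7}$$

For irregular $I$, let $I^\circ$ be the set of its points that lie in no regular subcube. If its parent $I^+$ exists and is irregular, put $u_I=\Psi(\nabla\pi_I)-\Psi(\nabla\pi_{I^+})$. Otherwise put $u_I=\Psi(\nabla\pi_I)$. Telescope along the cubes containing a given point, starting below the last regular one, or at the root if there is none. This gives

$$\Psi(\nabla\phi)=\sum_{I\text{ irregular}}u_I1_{I^\circ}\qquad P\text{-almost everywhere}.$$

Each $u_I$ has degree at most $2q$. By (S.5) and (S.6),

$$\sup_I|u_I|\lesssim w(h_I)+1\{I^+\text{ regular}\}\,h_I^{-1}P(I^+)^{-1/2}\|\phi1_{I^+}\|_P.$$

Put $\Xi_I=\sum_{|\alpha|\le2q}\big|P_n\eta\{(\xi-c_I)/h_I\}^\alpha1_{I^\circ}\big|$. This variable does not depend on $\phi$, and $\mathbb E\Xi_I^2\lesssim v^2P(I)/n$. Equivalence of norms on $\mathcal P_{2q}$ and Cauchy–Schwarz within each generation yield

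$$|P_n\eta\Psi(\nabla\phi)|\lesssim\sum_Iw(h_I)\Xi_I+\|\phi\|_P\sum_{h\ge1/(bD)}h^{-1}\Big\{\sum_{h_I=h}\frac{\Xi_I^2}{P(I)}\Big\}^{1/2},$$

where all cubes in the sums are irregular. By (S.7), the first sum has $L^2$ norm $\lesssim v/\sqrt n$. The coefficient of $\|\phi\|_P$ has $L^2$ norm $\lesssim(v/\sqrt n)\sum_hh^{-1-J/2}\lesssim D^\beta v/\sqrt n$. ∎

## S3. Proof of Theorem 2

If Algorithm 1 outputs the uniform vector, then $\rho\gtrsim1$ and there is nothing to prove. Otherwise,

$$D^{-2\beta}\asymp\rho,\qquad D\le c_0\sqrt{NL}\le N/2,\qquad D^{2\beta+J}\le\nu.$$

Write $\mathcal E$ for any factor $Ce^{CD^2/N}$ whose exponent constant does not depend on $c_0$. Such a factor absorbs fixed powers of $1+D\sigma$. For small $c_0$, the finitely many such factors below satisfy

$$D^J\mathcal E/\nu\lesssim\rho.\tag{S.8}$$

Indeed, it suffices to show that $D^{2\beta+J}\mathcal E/\nu\lesssim1$. If $\kappa\le1$, this holds because $D^2\le N$. If $\kappa>1$, the left side is $\lesssim\kappa^{-1}\log^{\beta+J/2}(e+\kappa)\,(e+\kappa)^{Cc_0^2}$, which is bounded once $Cc_0^2\le1/2$.

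On $\Sigma_\epsilon$, the truncated KL loss is at most $|f-\widehat f|^2/\epsilon$, and projection does not increase Euclidean error. We may therefore treat one coordinate and drop its index.

Put $\zeta_i=W_i-f(\xi_i)$ and $\Delta=g-f$. Given $X_i$, the variable $\zeta_i$ is centered, is independent of the recorded pairs, and has variance $\lesssim1/R$. For $g\in\mathcal G_D$, both $\Delta$ and $\nabla g$ are uniformly bounded on $[-1,1]^J$, the latter because $\beta>1$. Also, $\Delta$ lies in $\operatorname{span}(\mathcal P_D,f)$, whose dimension is $\lesssim D^J$.

Expanding the square in (3.2) gives

$$\mathcal L(g)-P_n\zeta^2=\|\Delta\|_n^2-2P_n\zeta\Delta+2P_n\Delta T(g)-\Omega(g),$$

where $\Omega(g)=2P_n\zeta T(g)-P_nQ(g,g)$. At $g^*$, the expectation of this expression is $\|g^*-f\|_P^2\lesssim\rho$. Hence $\widehat\Delta=\widehat g-f$ satisfies

$$\mathbb E\|\widehat\Delta\|_n^2\le C\rho+2\mathbb EP_n\zeta\widehat\Delta-2\mathbb EP_n\widehat\Delta T(\widehat g)+\mathbb E\Omega(\widehat g).\tag{S.9}$$

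**Step 1: label noise.** Let $\Pi$ be the orthogonal projection in $\mathbb R^n$ onto the evaluations of $\operatorname{span}(\mathcal P_D,f)$. Then

$$2P_n\zeta\Delta\le\tfrac14\|\Delta\|_n^2+4\|\Pi\zeta\|_n^2,\qquad\mathbb E\|\Pi\zeta\|_n^2\lesssim D^J/(nR)\lesssim\rho.$$

**Step 2: the leading part of $T$.** Condition on the images. By Hoeffding's inequality, the bilinear form $P_n\Delta\nabla g^\top(\bar Z-\xi)$ is sub-Gaussian with parameter

$$C(nN)^{-1/2}\|\Delta\|_n\max_i|\nabla g(\xi_i)|.$$

By (S.3), uniformly over $\mathcal G_D$, twice its absolute value is at most $\frac14\|\Delta\|_n^2+\Theta_1^2$, where $\mathbb E\Theta_1^2\lesssim D^J/(nN)\lesssim\rho$.

**Step 3: the remainder of $T$.** Let $\gamma=\{(\beta\wedge2)-1\}/2$ and $q=4\beta/\gamma$. Since $1+\gamma<\beta$, Lemma S3 gives

$$|T'(g)|\le C\Lambda_D\sum_l(2^l\sigma)^22^{-l\beta}\le\sigma^{1+\gamma}\Gamma,$$

where $\Gamma=C'(1+D\sigma)\Lambda_D$ and $\|\Gamma\|_q\le\mathcal E$. Symmetrization given the images yields

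$$\mathbb E\sup_g\big\{-2P_n\Delta T'(g)-\tfrac14\|\Delta\|_n^2\big\}\le\mathbb E\sup_g\big\{4P_n\omega\Delta T'(g)-\tfrac14\|\Delta\|_n^2\big\}.\tag{S.10}$$

Condition on everything except the signs. Apply (S.3) with the seminorms $\|\Gamma\Delta\|_n$ and $\max_i|T_i'(g)|/\Gamma_i$. This gives

$$|P_n\omega\Delta T'(g)|\le\Theta_2\sigma^{1+\gamma}\|\Gamma\Delta\|_n,\qquad\mathbb E\Theta_2^2\lesssim D^J/n.$$

For any $t>0$, splitting according to whether $\Gamma\le t$ shows that

$$\|\Gamma\Delta\|_n^2\le t^2\big(\|\Delta\|_n^2+Ct^{-q}P_n\Gamma^q\big).$$

Using $4xy\le16x^2+y^2/4$, we bound (S.10) by a constant times $\sigma^{2+2\gamma}t^2D^J/n+t^{-q}\mathbb E\Gamma^q$. With $t=\sigma^{-\gamma}\|\Gamma\|_q$, this is

$$\lesssim D^J\mathcal E/(nN)+N^{-2\beta}\lesssim\rho.$$

Steps 1–3 reduce (S.9) to

$$\tfrac14\mathbb E\|\widehat\Delta\|_n^2\le C\rho+\mathbb E\Omega(\widehat g).\tag{S.11}$$

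**Step 4: the process $\Omega$ when $\beta\ne1+J/2$.** Write $g=\sum_lp_l$. By Lemma S3 and (S.4), for $m\le l$,

$$\mathbb E\sup|P_n\zeta T(p_l)|\lesssim(nR)^{-1/2}\,\sigma2^{l(1+J/2-\beta)}e^{C4^l/N},$$

$$\mathbb E\sup|P_nQ(p_l,p_m)|\lesssim(nN)^{-1/2}\,2^{m(1-\beta)}\,\sigma2^{l(1+J/2-\beta)}e^{C4^l/N}.$$

The sum over $m$ is bounded because $\beta>1$. Consequently,

$$\mathbb E\sup_g|\Omega(g)|\lesssim\nu^{-1/2}\sum_{2^l\le D}\sigma2^{l(1+J/2-\beta)}e^{C4^l/N}.\tag{S.12}$$

By (S.8), we have

$$\nu^{-1/2}D^{J/2-\beta}\mathcal E\lesssim\rho.\tag{S.13}$$

If $\beta<1+J/2$, the sum in (S.12) is at most $D^{J/2-\beta}\mathcal E$, and (S.13) applies.

If $\beta>1+J/2$, the levels with $2^l\sigma\le1$ contribute $\lesssim(\nu N)^{-1/2}\le\rho$ to (S.12). Multiply each remaining summand by $(2^l\sigma)^\beta\ge1$. Their sum is then at most $(D\sigma)^{\beta+1}D^{J/2-\beta}\mathcal E$, and (S.13) applies again. In both cases, $\mathbb E\Omega(\widehat g)\lesssim\rho$.

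**Step 5: the process $\Omega$ when $\beta=1+J/2$.** The part of $\Omega$ formed from $T'$ and $Q'$ obeys (S.12) with an extra factor $2^l\sigma$ in each summand. Its expected supremum is thus at most $\nu^{-1/2}\sigma^2D\mathcal E$. This is $\lesssim\rho$ by (S.13), since $D^{J/2-\beta}=1/D$.

The other part is

$$\Omega_0(g)=2P_n\zeta\nabla g^\top(\bar Z-\xi)-\sum_{j,j'}P_nV_{e_j+e_{j'}}\,\partial_jg\,\partial_{j'}g,$$

and $\mathbb E\Omega_0(g^*)=0$. Put $\phi=\widehat g-g^*\in2\mathcal G_D$. The difference $\Omega_0(\widehat g)-\Omega_0(g^*)$ is a sum of boundedly many terms $P_n\eta\Psi(\nabla\phi)$, with the fixed factors $\partial_jg^*$ absorbed into $\eta$. Each $\eta$ is centered given $\xi$, with conditional variance $\lesssim1/(NR)+1/N^2\lesssim1/(NS)$. Lemma S5 and $(\nu N)^{-1/2}\le\rho$ give

$$\mathbb E\Omega(\widehat g)\lesssim\rho+\rho D^\beta(\mathbb E\|\phi\|_P^2)^{1/2}\lesssim\rho+(\rho\,\mathbb E\|\widehat\Delta\|_P^2)^{1/2}.$$

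**Step 6: conclusion.** In Lemma S4 we have $\tau^2\lesssim\rho$, by the following three cases.

- If $\beta>J/2$, then $\tau^2\lesssim1/n$.
- If $\beta=J/2$, then $\tau^2\lesssim\log^2(en)/n$.
- If $\beta<J/2$, then $D^J\le n$, so $\tau^2\lesssim D^{J-2\beta}/n\le D^{-2\beta}$.

Apply that lemma to $\widehat g-g^*$ and use (S.11). In every case,

$$\mathbb E\|\widehat\Delta\|_P^2\lesssim\rho+(\rho\,\mathbb E\|\widehat\Delta\|_P^2)^{1/2}.$$

Therefore $\mathbb E\|\widehat\Delta\|_P^2\lesssim\rho$. ∎

## S4. Proofs of the corollaries

*Proof of Corollary 1.* Since $\rho_0(\nu)\le\nu^{-\theta}$, the theorems give $\mathcal M(\nu,N,1)\asymp\rho_1(\nu,N)$. This proves (a).

For (b), the restriction on $R$ gives $\rho_0(n)\le(nR)^{-\theta}$. The first term of $\rho_1$ is $\lesssim(nR)^{-\theta}$ exactly when $N\gtrsim R$, and then $\nu\asymp nR$. The second term is $\lesssim\nu^{-\theta}$ exactly when $N\gtrsim\nu^{2\theta-1}$. The third is $\lesssim\nu^{-\theta}$ exactly when $L\gtrsim\kappa^{2/(2\beta+J)}$. Since $1\le L\le\log(e+\kappa)$, this is equivalent to $\kappa\lesssim1$, that is, to $N\gtrsim\nu^{2/(2\beta+J)}$. ∎

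*Proof of Corollary 2.* Run Algorithm 1 on the uncorrected vote proportions, with $C_1$ chosen for Hölder radius $KM$. Section S3 shows that $\widehat g$ estimates $\bar Af$ with mean squared error $\lesssim\rho$. Also,

$$|\bar Af-f|_1\le2\operatorname{tr}(I_K-\bar A)\le2\delta.$$

Projection onto $\Sigma_\epsilon$ gives the upper bound.

Theorem 1 with identity CMs gives the lower bound $\rho_1+\rho_0$. For the remaining term, let $f$ be the uniform vector. Let every CM equal the matrix $A$ that sends class 1 to class 2 with probability $\delta$ and makes no other error. The data have the same law as under identity CMs and the constant class probability $Af\in\Sigma_\epsilon$. Since $|Af-f|^2=2\delta^2/K^2$, every estimator has risk $\gtrsim\delta^2$ under one of these two models. ∎
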